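# Global Convergence of the Wasserstein Convex-Concave Procedure for the Energy Distance in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

The Maximum Mean Discrepancy (MMD) is not convex in the Wasserstein space, so methods that minimize it by transporting mass may stall at critical points. For the Wasserstein Convex-Concave Procedure (WCCCP), Bonet, Aubin-Frankowski and Mroueh proved almost stationarity when the kernel has a smooth and strongly convex decomposition. We strengthen their theorem by removing strong convexity and adding a second-order estimate. This estimate leads to our main result: for the Energy Distance in the plane, WCCCP converges to the target from every absolutely continuous initialization, at a logarithmic rate when the initial entropy is finite. The target can be any $L^p$ density, $p>2$, with finite second moment. The argument also gives unconditional convergence of the planar Wasserstein gradient flow. Finally, we show that global convergence fails for the Gaussian and smoothed Riesz kernels in the plane, and for the Energy Distance in dimension at least 12.

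## 1 Introduction

Many sampling and generative methods move particles so as to decrease an MMD to a target distribution [3, 12]. The kernel $-|x-y|$, whose squared MMD is the Energy Distance (ED), works particularly well in practice. In dimension $d\ge2$, however, the ED is not even semiconvex along Wasserstein geodesics, and it has critical points other than the target [17].

Most convergence results concern the continuous-time flow. Global convergence is known for the ED on the line [10] and for Coulomb kernels [5, 7]. For smoother Sobolev kernels on the torus, Chizat et al. [7] prove local convergence. Lin and Rigollet [16] use entropy as a second Lyapunov functional and obtain global convergence to the uniform measure on a closed manifold.

For the ED on $\mathbb R^d$, Rosenzweig, Slepčev and Wang [17], building on [5], show that an absolutely continuous critical point equals the target. To exclude singular limits they assume a uniform-in-time $L^p$ bound, and they leave the unconditional question open. Desai et al. [9] remove this assumption by adding jumps to the dynamics.

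In discrete time, Bonet, Aubin-Frankowski and Mroueh [4] introduced WCCCP, a Wasserstein version of the convex-concave procedure [21]. Their main theorem bounds the smallest gradient norm along the iterates. They obtain convergence to the target only locally, assuming either a gap between critical values or a Polyak-Łojasiewicz (PL) inequality with quadratic growth. The nonsmooth ED used in their experiments is not covered by their theorem.

**Contributions.** We first extend the stationarity theorem of [4], in every dimension, and add a bound involving the Hessian of the first variation (Theorem 1). For the planar ED, we then upgrade stationarity to global convergence, with no assumption on the trajectory and no change to the algorithm (Theorem 2). We deduce a guarantee for particle implementations, and we settle the question of [17] for the planar ED with finite second moments. Lastly, we show that the restrictions on the kernel and on the dimension cannot simply be dropped (Theorem 3).

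**Notation.** $\mathcal P_2$ is the set of probability measures on $\mathbb R^d$ with finite second moment $m_2(\mu)$. Its absolutely continuous elements form $\mathcal P_{2,\rm ac}$ and are identified with their densities. $W_p$ is the $p$-Wasserstein distance and $B(x,r)$ is the closed ball. We set $n(z)=z/|z|$, $n(0)=0$ and $u_\pm=\max(\pm u,0)$. In the plane, $x\wedge y=x_1y_2-x_2y_1$. Hessians of convex functions are taken almost everywhere, in the sense of Alexandrov.

## 2 Background

**WCCCP for the MMD.** Fix $\nu\in\mathcal P_2$ and a kernel $\psi=\psi^+-\psi^-$, where $\psi^\pm$ are even, convex and of at most quadratic growth. The objective is
$$F(\mu)=\tfrac12\iint\psi(x-y)\,d(\mu-\nu)(x)\,d(\mu-\nu)(y).$$
Up to a constant it equals $F^+-F^-$, where $F^\pm(\mu)=\frac12\int\psi^\pm*\mu\,d\mu+\int\psi^\mp*\nu\,d\mu$. The first variations of $F^+$, $F^-$ and $F$ are
$$a_\mu=\psi^+*\mu+\psi^-*\nu,\qquad b_\mu=\psi^-*\mu+\psi^+*\nu,\qquad \varphi_\mu=a_\mu-b_\mu,$$
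and $\nabla\varphi_\mu$ is the Wasserstein gradient of $F$. Where $\psi^-$ is not differentiable, $\nabla\psi^-$ denotes its subgradient of least norm. WCCCP [4] is the iteration
$$T_{k+1}\in\operatorname*{argmin}_{T\in L^2(\mu_k)}F^+(T_\#\mu_k)-\langle\nabla b_{\mu_k},T\rangle_{L^2(\mu_k)},\qquad \mu_{k+1}=(T_{k+1})_\#\mu_k.\tag{1}$$
Each step minimizes a majorant of $F$, so $F(\mu_k)$ is nonincreasing. We write $X_0=\mathrm{id}$, $X_k=T_k\circ\dots\circ T_1$ and $\Delta_K=F(\mu_0)-F(\mu_K)$.

We use two decompositions from [4].

- The *Riesz kernels* have $\psi^+=0$ and $\psi^-(z)=\sqrt{\varepsilon+|z|^2}$. They are *smoothed* if $\varepsilon>0$, and $\varepsilon=0$ gives the ED.
- The *Gauss-Jordan* decomposition of $\psi(z)=e^{-|z|^2/(2h)}$ has $\psi^-(z)=|z|^2/(2h)$.

For these kernels $F\ge0$, with equality only at $\nu$.

**The known guarantee.** Suppose that $\psi^\pm(z)=q_\pm(|z|^2)$, that $0\preceq\lambda_\pm I\preceq\nabla^2\psi^\pm\preceq\Lambda_\pm I$, and that $\lambda_++\lambda_->0$. Then [4, Proposition 9 and Theorem 1] give
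$$\min_{k<K}\|\nabla\varphi_{\mu_k}\|^2_{L^2(\mu_k)}\le\frac{2(\sqrt2\Lambda_++\Lambda_-)^2}{\lambda_++\lambda_-}\,\frac{\Delta_K}{K}.\tag{2}$$
The Hessian bounds must hold either on $\mathbb R^d$, or on $\Omega-\Omega$ for a compact convex set $\Omega$ assumed to carry $\nu$ and all the iterates.

**Geometric ranks.** For a Riesz kernel, let $V_\mu=\psi^-*\mu$ and $R_\mu=\nabla\psi^-*\mu$, so that $\varphi_\mu=V_\nu-V_\mu$. Problem (1) decouples into
$$T_{k+1}(x)\in\operatorname*{argmin}_y\ V_\nu(y)-R_{\mu_k}(x)\cdot y\qquad\text{for }\mu_k\text{-a.e. }x.\tag{3}$$
For the ED, $R_\mu$ is the geometric rank of $\mu$ [6, 14]. Each point is therefore sent to a point with the same rank under $\nu$. In the plane, the Hessian and the Laplacian of $V_\mu$ are
$$H_\mu(x)=\int\frac{I-n(x-z)n(x-z)^\top}{|x-z|}\,d\mu(z),\qquad U_\mu(x)=\int\frac{d\mu(z)}{|x-z|}=\int_0^\infty\frac{\mu(B(x,r))}{r^2}\,dr.\tag{4}$$

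## 3 Stationarity of WCCCP Beyond the First Order

This section holds in any dimension. The proofs of all statements are in Appendix B. We measure second-order stationarity by
$$D_\mu=\log\det\nabla^2b_\mu-\log\det\nabla^2a_\mu=\log\det\big(I-(\nabla^2a_\mu)^{-1}\nabla^2\varphi_\mu\big).$$
This quantity is nonpositive where $\nabla^2\varphi_\mu\succeq0$. A positive value thus certifies a direction of negative curvature.

**Theorem 1.** *Assume that $\nabla\psi^+$ is $\Lambda_+$-Lipschitz and that $\nabla(\psi^-*\nu)$ is $\Lambda_-$-Lipschitz. Let $L=\Lambda_++\Lambda_-$, let $(\mu_k)$ solve (1), and let $K\ge1$.*

*(i) We have*
$$\frac1K\sum_{k<K}\|\nabla\varphi_{\mu_k}\|_{L^2(\mu_k)}^2\le 2L\,\frac{\Delta_K}K.\tag{5}$$

*(ii) Assume also that $\mu_0\in\mathcal P_{2,\rm ac}$, and that $\nabla^2a_\mu$ and $\nabla^2b_\mu$ are positive definite a.e. for every $\mu\in\mathcal P_{2,\rm ac}$. Then every $\mu_k$ is absolutely continuous. With $\ell=\log(\mu_0/\det\nabla^2a_{\mu_0})$, every Borel set $A$ on which $\ell_+$ is $\mu_0$-integrable satisfies*
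$$\int_A\sum_{k<K}D_{\mu_k}(X_k)\,d\mu_0\le\int_A\ell_+\,d\mu_0+\frac d2\log(2\pi K)+1+\|\nabla a_{\mu_0}\|_{L^2(\mu_0)}^2+2L\Delta_K.\tag{6}$$

Since $\lambda_\pm\le\Lambda_\pm$, (5) implies (2), and it no longer involves a condition number. This includes the compact case of [4]. Indeed, continuing $q_\pm$ affinely beyond $\operatorname{diam}(\Omega)^2$ preserves the Hessian bounds, as well as the values of $F$ and the optimality conditions for iterates carried by $\Omega$. For the smoothed Riesz kernel, (5) needs no confinement assumption.

Part (i) transfers a known Euclidean argument; see [1, 18] for sharp Euclidean constants. Part (ii) is the new ingredient. It comes from the entropy of $(\nabla a_{\mu_k})_\#\mu_k$, and is related to the entropy method of [16]. Here the entropy need not be monotone, and we only use that it cannot become very negative. The Hessian hypothesis holds whenever $\psi^+$ or $\psi^-$ is strongly convex, and also in the setting of Theorem 2.

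## 4 Global Convergence for the Energy Distance

### 4.1 Confinement of the Iterates

For Riesz kernels, a single step produces a tail bound that does not depend on the initialization.

**Proposition 1.** *For any $d$, any $\varepsilon\ge0$ and any $\mu_0,\nu\in\mathcal P_2$, the iterates (3) satisfy $\mu_k(|x|>r)\le7(m_2(\nu)+\varepsilon)/r^2$ for all $k\ge1$ and $r>0$.*

### 4.2 Convergence in the Plane

In the rest of Section 4, $d=2$ and $\psi(z)=-|z|$.

**Assumption 1.** *$\nu\in\mathcal P_2$, and there are $\gamma\in(0,1]$ and $C_\nu$ such that $\nu(B(x,r))\le C_\nu r^{1+\gamma}$ for all $x$ and $r$.*

This holds for $L^p$ densities with $p>2$ and $\gamma=1-2/p$. It also allows singular targets and disconnected supports.

A global PL inequality fails for the ED [17]. The next inequality replaces it: if the gradient is very small while $F$ is not, then $D_\mu$ has positive mean.

**Proposition 2.** *Under Assumption 1, let $\mu\in\mathcal P_{2,\rm ac}$ satisfy*
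$$\mu(|x|>r)\le m/r^2\quad\text{for all }r>0.\tag{7}$$
*Let $D$ be either $D_\mu$ or $U_\mu-U_\nu$. There are $c,C,\delta_0>0$, depending only on $\nu$ and $m$, such that $\|D_-\|_{L^2(\mu)}\le C$ and, for every measure $0\le\mu'\le\mu$ and every $\delta\in(0,\delta_0]$,*
$$c\,F(\mu)^{12}\le\int D\,d\mu'+C\Big(\sqrt{1-\mu'(\mathbb R^2)}+\frac{\|\nabla\varphi_\mu\|_{L^2(\mu)}}{\delta}+\big(\log\tfrac1\delta\big)^{-\gamma/120}\Big).\tag{8}$$

The proof has two parts. First, the set where $\nabla\varphi_\mu$ is tiny, $U_\mu$ is bounded and $\varphi_\mu$ has a direction of positive curvature is essentially one-dimensional. Mass on such a set would make $U_\mu$ logarithmically large, so the set has little mass. Away from it, $D$ controls $(U_\mu-U_\nu)_+$. Second, the domination principle of potential theory converts a bound on $(U_\mu-U_\nu)_+$ under $\mu$ into a bound on $F(\mu)$.

Averaging (8) along the iterates and applying Theorem 1 gives our main result.

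**Theorem 2 (Global convergence).** *Under Assumption 1, let $\mu_0\in\mathcal P_{2,\rm ac}$ be arbitrary. The WCCCP iterates exist, are unique, and satisfy*
$$F(\mu_k)\to0\qquad\text{and}\qquad W_p(\mu_k,\nu)\to0\quad\text{for all }1\le p<2.$$
*If moreover $\int(\log\mu_0)_+\,d\mu_0<\infty$, there is $C=C(\mu_0,\nu)$ such that $F(\mu_K)\le C(\log K)^{-\gamma/1440}$ for all $K\ge2$.*

Unlike (2), this controls the optimality gap of the last iterate.

### 4.3 Particles and Smoothing

Implementations replace $\mu_0$ and $\nu$ by samples, and may smooth the kernel. The guarantee survives, with no relation required between the sample size and the number of iterations.

**Corollary 1.** *Let $\mu_0,\nu$ be as in Theorem 2. Let $\mu_0^N\to\mu_0$ and $\nu^N\to\nu$ in $W_2$, and let $0\le\varepsilon_N\to0$. Let $(\mu_k^N)_k$ be any WCCCP sequence started at $\mu_0^N$, with target $\nu^N$ and the Riesz kernel of parameter $\varepsilon_N$. Then the ED objective $F$ with target $\nu$ satisfies $F(\mu_k^N)\to0$ as $\min(k,N)\to\infty$.*

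In particular, this holds almost surely for the empirical measures of i.i.d. samples, as in the planar ED experiments of [4] with exact inner solves.

### 4.4 Connection with the Wasserstein Gradient Flow

The flow is $\partial_t\mu_t=\operatorname{div}(\mu_t\nabla\varphi_{\mu_t})$. We use the following facts from [17, Theorem 1.2 and its energy-dissipation identity]. For the ED in dimension $d\ge2$ and $\mu_0,\nu\in\mathcal P_2\cap L^p$ with $p>d/(d-1)$, there is a unique global solution, and $F(\mu_t)$ is nonincreasing. On bounded time intervals, its second moment is bounded, and its velocity is continuous and uniformly Lipschitz in space.

**Proposition 3.** *Let $d=2$, $2<p<\infty$, $\gamma=1-2/p$ and $\mu_0,\nu\in\mathcal P_2\cap L^p$. Then $F(\mu_t)\le C(\log t)^{-\gamma/1440}$ for all $t\ge2$, with $C$ independent of $t$.*

The uniform-in-time $L^p$ bound of [17] is therefore not needed for the planar ED.

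## 5 Failure of Global Convergence

One may ask whether Theorem 2 extends to the smooth kernels of [4], or to all dimensions. It does not, even for smooth data.

**Theorem 3.** *In each of the following cases, there are probability densities $\mu_0,\nu\in C_c^\infty(\mathbb R^d)$ whose WCCCP iterates satisfy $\inf_kF(\mu_k)>0$:*

*(a) $d=2$ and the Gauss-Jordan decomposition, for any $h>0$;*

*(b) $d=2$ and the smoothed Riesz kernel, for any $\varepsilon>0$;*

*(c) $d\ge12$ and the ED.*

*In case (c), there are also such densities for which the gradient flow satisfies $\inf_tF(\mu_t)>0$.*

The iterates are trapped near six points in cases (a) and (b), and near six spheres in case (c). We choose the target so that the first variation imitates an explicit quintic polynomial with six local minima.

## 6 Conclusion

We added a second-order estimate to the stationarity theory of WCCCP. For the planar ED, it yields global convergence, and the same mechanism applies to the gradient flow. For the two smooth kernels above, and for the ED in dimension at least 12, no such theorem holds for general targets. Polynomial rates and the remaining dimensions are natural next questions.

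# Appendix

Appendix A describes what remains open, and Appendix B contains the proofs.

## A Limitations

The rate in Theorem 2 is very slow. We have not optimized its exponent and do not claim that a logarithmic rate is sharp. Global convergence for the ED is undecided for $3\le d\le11$. Corollary 1 is asymptotic in the number of particles. As in [4], the inner problems are solved exactly.

## B Proofs

### B.1 Proof of Theorem 1

**Part (i).** Let $f^\pm(T)=F^\pm(T_\#\mu_k)$ on $L^2(\mu_k)$. The function $f^+$ is convex, with gradient $\nabla a_{T_\#\mu_k}\circ T$. Since $\iint|v(x)-v(y)|^2d\mu_k\,d\mu_k\le2\|v\|^2$, we have
$$f^+(T+v)\le f^+(T)+\langle\nabla f^+(T),v\rangle+\tfrac L2\|v\|^2.$$
The objective $J=f^+-\langle\nabla b_{\mu_k},\cdot\rangle$ of (1) has $\nabla J(\mathrm{id})=\nabla\varphi_{\mu_k}$. Hence
$$J(T_{k+1})\le J\big(\mathrm{id}-\tfrac1L\nabla\varphi_{\mu_k}\big)\le J(\mathrm{id})-\tfrac1{2L}\|\nabla\varphi_{\mu_k}\|^2.$$
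Convexity of $\psi^\pm$ and oddness of $\nabla\psi^-$ give $f^-(T)\ge f^-(\mathrm{id})+\langle\nabla b_{\mu_k},T-\mathrm{id}\rangle$. Thus $F(\mu_k)-F(\mu_{k+1})\ge J(\mathrm{id})-J(T_{k+1})$, and summing proves (5).

**Part (ii).** We use the following case of [2, Lemma 5.5.3]. If $f$ is convex with $\nabla^2f\succ0$ a.e. and $\mu$ is absolutely continuous, then $\sigma=(\nabla f)_\#\mu$ is absolutely continuous, and $\sigma(\nabla f)\det\nabla^2f=\mu$ holds $\mu$-a.e. The injectivity required there holds at the points where $\nabla^2f\succ0$, because $f$ is affine between two points with the same gradient.

Let $Y_k=\nabla a_{\mu_k}\circ X_k$ and $\sigma_k=(Y_k)_\#\mu_0$. The optimality condition in (1) reads
$$Y_{k+1}=\nabla b_{\mu_k}\circ X_k=Y_k-\nabla\varphi_{\mu_k}\circ X_k.\tag{9}$$
If $\mu_k$ is absolutely continuous, so is $\sigma_{k+1}=(\nabla b_{\mu_k})_\#\mu_k$. We also have $\sigma_{k+1}=(\nabla a_{\mu_{k+1}})_\#\mu_{k+1}$, and the Lipschitz map $\nabla a_{\mu_{k+1}}$ sends null sets to null sets. So $\mu_{k+1}$ is absolutely continuous.

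Changing variables twice gives, $\mu_0$-a.e.,
$$\sigma_k(Y_k)\det\nabla^2a_{\mu_k}(X_k)=\mu_k(X_k)=\sigma_{k+1}(Y_{k+1})\det\nabla^2b_{\mu_k}(X_k).$$
Therefore $\sum_{k<K}D_{\mu_k}(X_k)=\ell-\log\sigma_K(Y_K)$.

For any positive probability density $g\le1$, we have $-\log\sigma_K\le g/\sigma_K-\log g$, and both terms on the right are nonnegative. Hence
$$-\int_A\log\sigma_K(Y_K)\,d\mu_0\le1-\int\log g\,d\sigma_K.\tag{10}$$
For $g=\mathcal N(0,KI)$, the right side is $1+\frac d2\log(2\pi K)+\|Y_K\|^2/(2K)$. By (9) and (5), $\|Y_K\|\le\|Y_0\|+\sqrt{2LK\Delta_K}$. This proves (6). ∎

### B.2 Proof of Proposition 1

**Lemma 1.** *Consider a Riesz kernel.*

*(a) For every probability measure $\mu$, Borel set $A$ and Borel unit vector field $e$, we have $\int_A(1-e\cdot R_\mu)\,d\mu\ge\frac27\mu(A)^2$.*

*(b) For $y\ne0$ and $u\in\partial V_\nu(y)$, we have $1-|u|\le1-n(y)\cdot u\le2(m_2(\nu)+\varepsilon)/|y|^2$.*

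*Proof.* (a) The field $\nabla\psi^-$ is odd and bounded by 1. The integral is therefore at least
$$\iint_{A\times A}\Big(1-\tfrac12(e(x)-e(z))\cdot\nabla\psi^-(x-z)\Big)d\mu\,d\mu\ge\mu(A)^2-\tfrac12\iint_{A\times A}|e(x)-e(z)|\,d\mu\,d\mu.$$
Since $\iint_{A\times A}|e(x)-e(z)|^2d\mu\,d\mu\le2\mu(A)^2$, this is at least $(1-2^{-1/2})\mu(A)^2\ge\frac27\mu(A)^2$.

(b) Write $u=\int\xi(z)\,d\nu(z)$ with $\xi(z)\in\partial\psi^-(y-z)$. Put $\tilde y=(y,0)$ and $\tilde z=(z,\sqrt\varepsilon)$. If $\tilde y\neq\tilde z$, then
$$1-n(y)\cdot\xi(z)=\tfrac12|n(\tilde y)-n(\tilde y-\tilde z)|^2\le2|\tilde z|^2/|y|^2.$$
If $\tilde y=\tilde z$, the final bound equals 2 and still holds. Integrate in $z$. ∎

Let $s=2(m_2(\nu)+\varepsilon)/r^2$ and $A=\{|T_{k+1}|>r\}$. By (3), $R_{\mu_k}(x)\in\partial V_\nu(T_{k+1}(x))$, so (b) gives $1-|R_{\mu_k}|\le s$ on $A$. Choose $e$ with $e\cdot R_{\mu_k}=|R_{\mu_k}|$. Then (a) gives $\mu_k(A)\le7s/2$, which is the claim. ∎

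### B.3 Proof of Proposition 2

We need three lemmas. Throughout, the hypotheses of Proposition 2 hold, and $c,C$ denote positive constants depending only on $\nu$ and $m$.

**Lemma 2 (Nondegeneracy).**

*(a) $\Lambda:=\sup U_\nu$ is finite and $\|H_\nu(x)-H_\nu(y)\|\le C|x-y|^{\gamma/2}$. In particular, $V_\nu\in C^2$ and $R_\nu$ is $\Lambda$-Lipschitz.*

*(b) If a probability measure $\rho$ gives no mass to lines, there is $c_\rho>0$ such that $1-|R_\rho(x)|\ge c_\rho(1+|x|)^{-2}$ for all $x$, and $H_\rho(x)\succeq c_\rho(1+|x|)^{-3}I$ wherever $U_\rho(x)<\infty$. This applies to $\mu$ and $\nu$.*

*(c) For $t>0$, $\ \mu\{\lambda_{\min}(H_\mu)\le t\}+\mu\{\lambda_{\min}(H_\nu)\le t\}\le Ct^{2/3}$.*

*Proof.* (a) Assumption 1 gives $\int_{B(x,r)}|x-z|^{-1}d\nu(z)\le Cr^\gamma$, hence $\Lambda<\infty$. Let $t=|x-y|\le1/4$. The ball $B(x,\sqrt t)$ contributes at most $Ct^{\gamma/2}$ to each Hessian. Outside this ball, the integrands differ by at most $Ct|x-z|^{-2}\le C\sqrt t\,|x-z|^{-1}$.

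(b) Take a ball $B$ with $\rho(B)>0$. The covariance of $\rho|_B$ is nondegenerate, so $\int_B|e\wedge(x-z)|^2d\rho(z)$ is bounded below by a positive constant, uniformly in $x$ and in the unit vector $e$. Now use
$$1-e\cdot R_\rho(x)\ge\frac12\int\frac{|e\wedge(x-z)|^2}{|x-z|^2}\,d\rho(z),\qquad e^\top H_\rho(x)e=\int\frac{|e\wedge(x-z)|^2}{|x-z|^3}\,d\rho(z).$$

(c) The bound for $H_\nu$ follows from (b) and (7). For $H_\mu$, let $p_\omega(x)=\int_{\mathbb R}\mu(x+s\omega)\,ds$ for $\omega\in S^1$. This is the density of the projection of $\mu$ along $\omega$, evaluated at the projection of $x$. Hence $\mu\{|x|\le r,\ p_\omega\le3t\}\le6rt$.

In polar coordinates, $e^\top H_\mu(x)e=\frac12\int_{S^1}|e\wedge\omega|^2p_\omega(x)\,d\omega$. Suppose this is at most $t$. Then $p_\omega(x)$ has integral at most $4t$ over $\{|e\wedge\omega|^2\ge\frac12\}$, a set of length $\pi$. So $p_\omega(x)\le3t$ on a set of length at least $\pi-\frac43>1$. Fubini's theorem and (7) give
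$$\mu\{\lambda_{\min}(H_\mu)\le t\}\le12\pi rt+m/r^2.$$
Take $r=t^{-1/3}$. ∎

The next lemma is where dimension two is essential. Its third step is a packing argument of the kind used in quantitative rectifiability [8].

**Lemma 3 (Positive curvature carries little mass).** *Let $M$ be large enough, depending on $\nu$, and let $\delta=\exp(-M^{20/\gamma})$. Then*
$$E=\big\{x:\ |x|\le M,\ U_\mu(x)\le M,\ |\nabla\varphi_\mu(x)|\le\delta,\ \lambda_{\max}(H_\nu(x)-H_\mu(x))\ge1/M\big\}$$
*satisfies $\mu(E)\le C/M$.*

*Proof.* **Step 1: fixing a direction.** For a unit vector $e$, let $E_e$ be the set of $x\in E$ such that $\omega^\top(H_\nu-H_\mu)(x)\,\omega\ge1/(2M)$ for all unit $\omega$ with $|\omega\wedge e|\le M^{-3}$.

For $M\ge\Lambda$ we have $\|H_\nu-H_\mu\|\le M$ on $E$, so this quadratic form is $2M$-Lipschitz on $S^1$. Consequently, for $M\ge12$, the sets $E_e$ cover $E$ as $e$ ranges over an $M^{-3}$-net of $S^1$. Choose such a net with at most $7M^3$ elements, and fix $e$ in it.

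**Step 2: aligned pairs force mass.** Let $x,y\in E_e$ and $y-x=t\omega$, where $|\omega|=1$, $|\omega\wedge e|\le M^{-3}$ and $M^2\delta\le t\le M^{-4/\gamma}$. We claim that
$$\mu(B(x,M^3t))\ge t/(8M).\tag{11}$$
By Lemma 2(a),
$$\omega\cdot(R_\nu(y)-R_\nu(x))\ge t\,\omega^\top H_\nu(x)\omega-Ct/M^2.$$
If $|x-z|>M^3t$, Taylor's formula gives
$$|n(y-z)-n(x-z)-t\nabla n(x-z)\omega|\le\frac{Ct^2}{|x-z|^2}\le\frac{Ct}{M^3|x-z|}.$$
Since $\nabla n\succeq0$, $|n|\le1$ and $U_\mu(x)\le M$, it follows that
$$\omega\cdot(R_\mu(y)-R_\mu(x))\le t\,\omega^\top H_\mu(x)\omega+Ct/M^2+2\mu(B(x,M^3t)).$$
We subtract and use $|R_\nu-R_\mu|\le\delta$ at $x$ and $y$:
$$2\delta\ge\frac t{2M}-\frac{Ct}{M^2}-2\mu(B(x,M^3t)).$$
As $\delta\le t/M^2$, (11) follows for large $M$.

**Step 3: a covering estimate.** Fix $s\in[M^2\delta,1]$. Cover $B(0,M)$ by at most $3M^4/s$ disjoint strips of width $s/M^3$ parallel to $e$. In each strip, select a maximal $s$-separated subset of $E_e$ and order it along $e$. The balls of radius $s$ around the selected points cover $E_e$, so we count these points.

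Call the distance from a selected point to its successor its *gap*. The direction $\omega$ to the successor satisfies $|\omega\wedge e|\le M^{-3}$. A gap $t$ thus advances by at least $t/2$ along $e$, and the gaps in one strip sum to at most $4M$. Over all strips, at most $CM^{5+4/\gamma}/s$ points are last in their strip or have a gap larger than $M^{-4/\gamma}$.

Divide the other points into classes $S_j$, according to whether their gap lies in $(t_j/2,t_j]$, where $t_j=2^{-j}\ge s$. By (11),
$$\mu(B(x,M^3t_j))\ge t_j/(16M)\qquad(x\in S_j).\tag{12}$$
Let $Z_j$ be the union of the balls in (12). A ball of radius $M^3t_j$ meets at most $CM^6t_j/s$ strips. In each strip it contains at most $CM^3$ points of $S_j$, since these are $t_j/4$-separated along $e$. The balls in (12) therefore overlap at most $CM^9t_j/s$ times, and
$$\#S_j\le CM^{10}\mu(Z_j)/s.$$

Next, each $z$ lies in at most $96M^5$ of the sets $Z_j$. To see this, take the smallest scale $t_{j_*}$ with $z\in Z_{j_*}$, and take $x_*\in S_{j_*}$ within $M^3t_{j_*}$ of $z$. Whenever $z\in Z_j$, the ball $B(x_*,3M^3t_j)$ contains one of the balls (12). The interval $[3M^3t_j,6M^3t_j]$ then contributes at least $1/(96M^4)$ to the last integral in (4) at $x_*$. These intervals do not overlap, and $U_\mu(x_*)\le M$, which proves the assertion.

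It follows that $\sum_j\#S_j\le CM^{15}/s$. Summing over the net of directions, $E$ is covered by $CM^{18/\gamma}/s$ balls of radius $s$.

**Step 4: conclusion.** Partition $E$ into at most that many Borel sets of diameter at most $2s$. Cauchy-Schwarz gives $\int_E\mu(B(x,2s))\,d\mu(x)\ge c\,sM^{-18/\gamma}\mu(E)^2$. By (4),
$$M\mu(E)\ge\int_EU_\mu\,d\mu\ge cM^{-18/\gamma}\mu(E)^2\int_{M^2\delta}^1\frac{ds}s\ge cM^{2/\gamma}\mu(E)^2.$$
Since $\gamma\le1$, the lemma follows. ∎

We now use the domination principle [15, Theorem 1.27]. It states that if a positive measure $\rho$ on $\mathbb R^3$ has finite Newtonian energy, and its potential is $\rho$-a.e. at most a nonnegative superharmonic function, then the same inequality holds everywhere.

**Lemma 4 (Quantitative domination).** *Let $\mathcal E(\mu)=\int\min\{1,(U_\mu-U_\nu)_+\}\,d\mu$. Then $F(\mu)^{12}\le C\mathcal E(\mu)$.*

*Proof.* Let $\eta\in(0,1]$ satisfy $\eta^2\ge\mathcal E(\mu)$, and let $\tilde\mu$ be the restriction of $\mu$ to $\{U_\mu\le U_\nu+\eta\}$. By Markov's inequality, $\mu-\tilde\mu$ has mass at most $\eta$.

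View $\mathbb R^2$ as a plane in $\mathbb R^3$, and let $N_\rho(x,t)=\int(t^2+|x-z|^2)^{-1/2}d\rho(z)$ be the Newtonian potential. The energy of $\tilde\mu$ is at most $\Lambda+1$. The domination principle gives
$$v:=N_\nu+\eta-N_{\tilde\mu}\ge0\quad\text{on }\mathbb R^3.$$
For $t>0$ we have $v(\cdot,t)=P_t*v(\cdot,0)$, where $P_t(x)=\frac{t}{2\pi}(t^2+|x|^2)^{-3/2}$ is the Poisson kernel. Since $t^2P_t(x)$ is nondecreasing in $t$, so is $t^2v(x,t)$.

Set $r=\eta^{-2/5}$ and $Q(x)=2+\int|x-z|^{3/2}d(\mu+\nu)(z)$. By (7), $\int Q\,d(\mu+\nu)\le C$. Using $1-(1+s^2)^{-1/2}\le s^{3/2}$, we get
$$v(x,r)\le\eta+\frac\eta r+\frac1r-N_\mu(x,r)\le2\eta+r^{-5/2}(Q(x)-2)=\eta Q(x).$$
Let $w=N_\nu-N_\mu$. For $0<t\le r$,
$$-\eta-\eta/t\le w(x,t)\le v(x,t)\le\eta^{1/5}Q(x)/t^2.$$
Also $\eta+\eta/t\le2\eta^{1/5}/t^2$ and $|tw|\le1$. Hence $|tw(x,t)|\le\min\{1,\eta^{1/5}Q(x)/t\}$.

The identity $\int_0^rt(t^2+s^2)^{-1/2}dt=\sqrt{r^2+s^2}-s$ yields
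$$\varphi_\mu(x)=\int\big(\sqrt{r^2+|x-z|^2}-r\big)\,d(\nu-\mu)(z)-\int_0^rt\,w(x,t)\,dt.$$
Since $\sqrt{1+s^2}-1\le s^{3/2}$, the first term has absolute value at most $r^{-1/2}Q(x)=\eta^{1/5}Q(x)$. Splitting at $t=\eta$, the second has absolute value at most $\eta+\eta^{1/5}Q(x)\log(r/\eta)$. Thus $|\varphi_\mu|\le C\eta^{1/6}Q$, and
$$2F(\mu)=\int\varphi_\mu\,d(\mu-\nu)\le C\eta^{1/6}.$$
Take the infimum over admissible $\eta$. ∎

We can now prove the proposition. We have $D_\mu\ge2\log(\lambda_{\min}(H_\mu)/\Lambda)$ and $U_\mu-U_\nu\ge-\Lambda$. By Lemma 2(c), $\|D_-\|_{L^2(\mu)}\le C$ in both cases.

Let $M=(\log\frac1\delta)^{\gamma/20}$, which is large when $\delta_0$ is small, and let $\theta=M^{-1/2}$. Define the exceptional set
$$\mathcal B=E\cup\{U_\mu=\infty\}\cup\{|x|>M\}\cup\{|\nabla\varphi_\mu|>\delta\}\cup\{\lambda_{\min}(H_\mu)\le\theta\}\cup\{\lambda_{\min}(H_\nu)\le\theta\}.$$
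The set $\{U_\mu=\infty\}$ is Lebesgue-null. Lemmas 2 and 3, (7) and Markov's inequality give
$$\mu(\mathcal B)\le CM^{-1/3}+\|\nabla\varphi_\mu\|^2_{L^2(\mu)}/\delta^2.$$
We claim that, outside $\mathcal B$,
$$D\ge c\min\{1,(U_\mu-U_\nu)_+\}-4\theta.\tag{13}$$

If $U_\mu>M$, then $\det H_\mu\ge\sqrt M/2$, while $\det H_\nu\le\Lambda^2$. Both choices of $D$ are then at least 1 for large $M$.

If $U_\mu\le M$, then being outside $E$ gives $H_\mu\succeq H_\nu-I/M\succeq(1-\theta)H_\nu$. Taking traces in the first inequality proves (13) for $D=U_\mu-U_\nu$. For $D=D_\mu$, write $H_\mu=(1-\theta)H_\nu+P$, where $P\succeq0$ and $\operatorname{tr}P\ge(U_\mu-U_\nu)_+$. Since $\det(I+S)\ge1+\operatorname{tr}S$ for $S\succeq0$,
$$D_\mu\ge2\log(1-\theta)+\log(1+\operatorname{tr}P/\Lambda),$$
which again gives (13).

Integrate (13) against $\mu'$, and use Cauchy-Schwarz on $\mathcal B$:
$$\int D\,d\mu'\ge c\big(\mathcal E(\mu)-(1-\mu'(\mathbb R^2))-\mu(\mathcal B)\big)-4\theta-C\mu(\mathcal B)^{1/2}.$$
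Lemma 4 and $M^{-1/6}=(\log\frac1\delta)^{-\gamma/120}$ give (8). ∎

### B.4 Proof of Theorem 2

**Well-posedness.** By Lemma 2, the hypotheses of Theorem 1 hold with $L=\Lambda$. Suppose $\mu_k\in\mathcal P_{2,\rm ac}$. The function $V_\nu$ is strictly convex, $V_\nu(y)\ge|y|-C$, and $|R_{\mu_k}(x)|<1$. So (3) has a unique solution $T_{k+1}(x)$, which is continuous in $x$. Lemmas 1(b) and 2(b) give
$$|T_{k+1}(x)|^2\le2m_2(\nu)(1+|x|)^2/c_{\mu_k}.$$
Hence $T_{k+1}\in L^2(\mu_k)$, and it is the unique solution of (1). By the induction step in the proof of Theorem 1(ii), $\mu_{k+1}\in\mathcal P_{2,\rm ac}$.

**Convergence.** By Proposition 1, all iterates satisfy (7) with $m=7m_2(\nu)+m_2(\mu_0)$. Let $A$ be a Borel set on which $\ell_+$ is $\mu_0$-integrable, and let $K$ be large. Apply (8) to $\mu_k$ with $D=D_{\mu_k}$, $\mu'=(X_k)_\#(\mu_0|_A)$ and $\delta=K^{-1/4}$.

Average over $k<K$. By (5), the mean gradient norm is at most $CK^{-1/2}$. Using (6) and the monotonicity of $F(\mu_k)$, we obtain
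$$c\,F(\mu_K)^{12}\le\frac{\int_A\ell_+d\mu_0+\log K+C}K+C\Big(\mu_0(A^c)^{1/2}+K^{-1/4}+(\log K)^{-\gamma/120}\Big),\tag{14}$$
where $c$ and $C$ do not depend on $A$ or $K$.

Take $A=\{\ell\le j\}$. Letting $K\to\infty$ and then $j\to\infty$ shows that $F(\mu_K)\to0$. By (7), the iterates are relatively compact in $W_p$ for $1\le p<2$. The functional $F$ is $W_1$-continuous and vanishes only at $\nu$, so $W_p(\mu_k,\nu)\to0$.

**Rate.** Lemma 2(b) gives $\ell_+\le(\log\mu_0)_++6\log(1+|x|)+C$. Under the entropy assumption, we may therefore take $A=\mathbb R^2$ in (14). Enlarging the constant covers the remaining values of $K$. ∎

### B.5 Proof of Corollary 1

A superscript $N$ refers to the approximate problem. We show by induction that $\mu_k^N\to\mu_k$ weakly for each fixed $k$. We use the extended continuous mapping theorem [20, Theorem 18.11]: if $\rho_N\to\rho$ weakly and, for $\rho$-a.e. $z$, $f_N(z_N)\to f(z)$ whenever $z_N\to z$, then $(f_N)_\#\rho_N\to f_\#\rho$ weakly.

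Assume $\mu_k^N\to\mu_k$ and let $x_N\to x$. Since $\mu_k$ has no atoms, the theorem applies to the uniformly bounded functions $z\mapsto\nabla\psi^{-,N}(x_N-z)$. It gives $R^N_{\mu_k^N}(x_N)\to R_{\mu_k}(x)$, a vector of norm less than 1.

Moreover, $V^N_{\nu^N}\to V_\nu$ uniformly. The objectives in (3) at $x_N$ are thus eventually uniformly coercive, and they converge locally uniformly. Any choice of minimizers converges to $T_{k+1}(x)$. A second application of the theorem gives $\mu_{k+1}^N\to\mu_{k+1}$.

By Proposition 1, this convergence also holds in $W_1$. In addition, $|F^N-F|\le\sqrt{\varepsilon_N}+2W_1(\nu^N,\nu)$ everywhere, and $F^N(\mu_k^N)$ is nonincreasing in $k$. Hence
$$\limsup_{N\to\infty}\ \sup_{k\ge K}F(\mu_k^N)\le F(\mu_K),$$
and Theorem 2 concludes. ∎

### B.6 Proof of Proposition 3

Let $X_t$ be the bi-Lipschitz flow of the velocity $R_{\mu_t}-R_\nu$, so that $\mu_t=(X_t)_\#\mu_0$.

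**Tails.** Set $m=7m_2(\nu)+m_2(\mu_0)$, $G(t,r)=\int(|x|-r)_+d\mu_t$ and $u=\mu_t(|x|>r)=-\partial_rG$. Lemma 1 gives
$$\partial_tG=\int_{|x|>r}n\cdot(R_{\mu_t}-R_\nu)\,d\mu_t\le\frac{2m_2(\nu)}{r^2}u-\frac27u^2.\tag{15}$$
Suppose that $G-m/r-\eta t$ is positive somewhere on $[0,T]\times(0,\infty)$, for some $\eta,T>0$. The second moments are bounded on $[0,T]$, so this function attains a positive maximum. The maximum has $t>0$, because $G(0,r)\le m/r$. At that point $u=m/r^2$ and $\partial_tG\ge\eta$, which contradicts (15).

Thus $G\le m/r$. Every $\mu_t$ then satisfies (7) with $4m$ in place of $m$.

**Averaging.** Liouville's formula gives $\log\mu_0-\log\mu_T(X_T)=\int_0^T(U_{\mu_t}-U_\nu)(X_t)\,dt$, $\mu_0$-a.e. The entropy of $\mu_0\in L^p$ is bounded above, and the first moments of $\mu_T$ are bounded uniformly in $T$. Arguing as in (10) with $g=e^{-|x|}/(2\pi)$, and using energy dissipation, we get
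$$\int_0^T\!\!\int(U_{\mu_t}-U_\nu)\,d\mu_t\,dt\le C,\qquad\int_0^T\|\nabla\varphi_{\mu_t}\|^2_{L^2(\mu_t)}dt\le F(\mu_0).$$
Average (8) over $[0,T]$, with $D=U_{\mu_t}-U_\nu$, $\mu'=\mu_t$ and $\delta=T^{-1/4}$. Since $F(\mu_t)$ is nonincreasing, the result follows. ∎

### B.7 Proof of Theorem 3

The construction starts from a polynomial. Let $\mathbf m(y)=(y^\alpha)_{1\le|\alpha|\le5}\in\mathbb R^{20}$ for $y\in\mathbb R^2$.

**Lemma 5.** *There is a polynomial $p=\sum_{1\le|\alpha|\le5}p_\alpha y^\alpha$ on $\mathbb R^2$ with six nondegenerate local minima $s_1,\dots,s_6$ and the following property. For some probability densities $\chi_0,\dots,\chi_{20}\in C_c^\infty(\mathbb R^2)$, the vector $\frac16\sum_i\mathbf m(s_i)$ is interior to the simplex in $\mathbb R^{20}$ with vertices $\int\mathbf m\,d\chi_j$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, let $\zeta=e^{2\pi i/3}$, and set
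$$p(z)=(|z|^2-20)\operatorname{Re}z^3+\tfrac{45}4|z|^4-400|z|^2.$$
This polynomial is invariant under conjugation and under multiplication by $\zeta$. On the real axis, $p'(x)=5x(x-4)(x+5)(x+8)$, so $p'=0$ and $p''>0$ at $x=4$ and $x=-5$. The second angular derivative $-9(x^2-20)x^3$ is positive at both points. The first angular derivative and the mixed derivative vanish by symmetry. Hence the six points $4\zeta^j$ and $-5\zeta^j$ are nondegenerate local minima.

No nonzero polynomial of degree at most 2 vanishes at these points. Indeed, for real $x$, the value of $c_0+c_1|z|^2+c_2z+c_3\bar z^2+c_4\bar z+c_5z^2$ at $x\zeta^j$ is
$$(c_0+c_1x^2)+\zeta^j(c_2x+c_3x^2)+\zeta^{2j}(c_4x+c_5x^2).$$
All three brackets would vanish at $x=4$ and $x=-5$, forcing every $c_i$ to be zero.

The vectors $\int\mathbf m\,d\chi$, with $\chi$ a $C_c^\infty$ probability density, form a convex set whose closure contains $\mathbf m(\mathbb R^2)$. Suppose that $\frac16\sum_i\mathbf m(s_i)$ is not interior to this set. A supporting hyperplane then gives a nonzero polynomial $f\ge0$ of degree at most 5 that vanishes at every $s_i$. Being nonnegative, $f$ has degree at most 4. By Hilbert's theorem [13], such a bivariate polynomial is a sum of squares of polynomials of degree at most 2. Each of these vanishes at every $s_i$, a contradiction. The vector is therefore interior, and we choose a small simplex around it. ∎

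**Step 1: reduction to two variables.** In cases (a) and (b), let $\iota(w)=\delta_w$ for $w\in\mathbb R^2$. In case (c), for $w=(x_1,r)\in\mathbb R\times(0,\infty)$, let $\iota(w)$ be the uniform probability on $\{x_1\}\times rS^{d-2}$. In that case, we regard functions invariant under rotations about the first axis as functions of $w$. Fix $w_0=(0,1)$.

The kernel $\iint\psi(x-y)\,d\iota(w)(x)\,d\iota(w')(y)$ is $C^{10}$ in $(w,w')$. This needs checking only in case (c). For $x=(x_1,r\omega)$ and $y=(y_1,r'\omega')$, we have $|x-y|\ge\sqrt{rr'}\,|\omega-\omega'|$. The derivatives of the integrand up to order 10 are thus locally bounded by $C|\omega-\omega'|^{-9}$. This is integrable on $S^{d-2}$ because $d\ge12$.

In all three cases, $\psi(0)-\psi(z)=\int(1-\cos\xi\cdot z)\,\varsigma(\xi)\,d\xi$ for some density $\varsigma>0$. For Riesz kernels, this follows from the Gaussian case and
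$$\sqrt{\varepsilon+|z|^2}-\sqrt\varepsilon=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-t|z|^2})\,e^{-t\varepsilon}t^{-3/2}\,dt.$$
Let $\Phi(w)=\widehat{\iota(w)}-1$, an element of $L^2(\varsigma)$ viewed as a real Hilbert space. Then
$$\langle\Phi(w),\Phi(w')\rangle=\iint\big(\psi(x-y)-\psi(x)-\psi(y)+\psi(0)\big)\,d\iota(w)(x)\,d\iota(w')(y).\tag{16}$$
A feature map of a $C^{10}$ kernel is $C^5$, by iterating [19, Lemma 4.34].

The vectors $e_\alpha=\partial^\alpha\Phi(w_0)/\alpha!$, $1\le|\alpha|\le5$, are linearly independent. Indeed, a linear relation would give a distribution $\sum c_\alpha\partial_w^\alpha\iota(w_0)$ with zero Fourier transform. Testing it against functions of $w$ with prescribed derivatives at $w_0$ shows that every $c_\alpha$ is zero.

**Step 2: a stable critical point.** We use a flat-limit expansion, in the spirit of [11]. As $\tau\to0$,
$$\Phi(w_0+\tau y)-\Phi(w_0)=\sum_\alpha\tau^{|\alpha|}y^\alpha e_\alpha+o(\tau^5)\quad\text{in }C^2_{\rm loc}\text{ with respect to }y.\tag{17}$$
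Let $\Pi$ be the orthogonal projection onto the span of the $e_\alpha$. It maps the left side of (17) to $\sum\tau^{|\alpha|}\mathbf m^\tau_\alpha(y)e_\alpha$, where $\mathbf m^\tau\to\mathbf m$ locally uniformly.

Define $v_\tau$ in this span by $\langle v_\tau,e_\alpha\rangle=\tau^{10-|\alpha|}p_\alpha$. Then $v_\tau=O(\tau^5)$, so $v_\tau=\sum\tau^{|\alpha|}\beta^\tau_\alpha e_\alpha$ with $\beta^\tau$ bounded.

Choose a small $\kappa>0$ and small disjoint closed discs $O_i$ centered at $s_i$, on which $\nabla^2p\succ0$. By Lemma 5, for all small $\tau$ and all $(y_i)\in\prod O_i$, there is a unique convex combination $\bar\nu$ of the $\chi_j$ such that
$$\int\mathbf m^\tau\,d(\bar\mu-\bar\nu)=\kappa\beta^\tau,\qquad\text{where }\bar\mu=\tfrac16\sum_i\delta_{y_i}.$$
It depends continuously on $(y_i)$. Set
$$\mu=\int\iota(w_0+\tau y)\,d\bar\mu(y),\qquad\nu=\int\iota(w_0+\tau y)\,d\bar\nu(y),\qquad Z=\int\Phi(w_0+\tau y)\,d(\bar\mu-\bar\nu)(y).$$
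For small $\tau$, $\nu$ has a $C_c^\infty$ density. By construction, $\Pi Z=\kappa v_\tau$ and $Z-\Pi Z=o(\tau^5)$. Equations (16) and (17) give
$$\varphi_\mu(w_0+\tau y)-\varphi_\mu(w_0)=\langle\Phi(w_0+\tau y)-\Phi(w_0),Z\rangle=\kappa\tau^{10}\big(p(y)+o(1)\big)$$
in $C^2(\bigcup O_i)$, uniformly in $(y_i)$.

Fix $\tau$ small. On each $O_i$, this function of $y$ is strongly convex and has an interior minimizer, which depends continuously on $(y_i)$. By Brouwer's theorem, some $(y_i)$ coincides with these minimizers.

Fix the corresponding target $\nu$, and write $w_i=w_0+\tau y_i$ and $\mu^*=\frac16\sum_i\iota(w_i)$. Each $w_i$, $1\le i\le6$, is a nondegenerate local minimum of $\varphi_{\mu^*}$. Since $\mu^*$ is singular, $\mu^*\ne\nu$ and $F(\mu^*)>0$.

**Step 3: a trapping region.** Let $T^*=(\nabla a_{\mu^*})^{-1}\circ\nabla b_{\mu^*}$. In case (a), $a_{\mu^*}$ is strongly convex. In cases (b) and (c), $\nabla a_{\mu^*}=R_\nu$ is a diffeomorphism onto the open unit ball, because $\nabla^2V_\nu\succ0$ and $V_\nu(y)-u\cdot y$ is coercive for $|u|<1$.

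By symmetry, $T^*$ acts on the variable $w$ near each $w_i$. It fixes $w_i$ and has derivative $A_i^{-1}B_i$ there, where $A_i$ and $B_i$ are the Hessians in $w$ of $a_{\mu^*}$ and $b_{\mu^*}$. Since $0\preceq B_i\prec A_i$, this derivative is a strict contraction for the norm defined by $A_i$.

There are thus small disjoint closed elliptical discs around the $w_i$ that $T^*$ maps into their own interiors, and on which $\varphi_{\mu^*}\ge\varphi_{\mu^*}(w_i)$. Let $\Sigma_i\subset\mathbb R^d$ be the corresponding compact sets, and define
$$\mathcal M_\eta=\{\mu:\ \mu(\Sigma_i)=\tfrac16\text{ for all }i,\ \ F(\mu)\le F(\mu^*)+\eta\}.$$
For $\mu\in\mathcal M_\eta$,
$$F(\mu)-F(\mu^*)=\int\varphi_{\mu^*}\,d(\mu-\mu^*)+\tfrac12\iint\psi(x-y)\,d(\mu-\mu^*)(x)\,d(\mu-\mu^*)(y).$$
Both terms are nonnegative, and the second vanishes only at $\mu^*$. Hence $F\ge F(\mu^*)$ on $\mathcal M_\eta$. By compactness, $\mathcal M_\eta$ shrinks to $\mu^*$ in $W_2$ as $\eta\to0$.

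**Step 4: invariance.** The WCCCP map at $\mu$ is $(\nabla a_{\mu^+})^{-1}\circ\nabla b_\mu$, where $\mu^+$ is the next iterate. We check that it tends to $T^*$ uniformly on $\bigcup\Sigma_i$ as $\mu\to\mu^*$ in $W_2$.

The convex functions $b_\mu$ converge pointwise to the $C^1$ function $b_{\mu^*}$, so their subgradients converge locally uniformly. This settles cases (b) and (c), where $a_\mu$ does not depend on $\mu$.

In case (a), the objective of (1) is $1/h$-strongly convex. So $W_2(\mu^+,\mu)\le h\|\nabla\varphi_\mu\|_{L^2(\mu)}\to0$, and $\nabla a_{\mu^+}\to\nabla a_{\mu^*}$ uniformly. The inverses of these maps are $h$-Lipschitz, so they also converge uniformly.

For small $\eta$, the WCCCP map at any $\mu\in\mathcal M_\eta$ therefore sends each $\Sigma_i$ into itself. Since $F$ does not increase, $\mathcal M_\eta$ is invariant. It contains a sufficiently fine mollification $\mu_0\in C_c^\infty$ of $\mu^*$, and then $F(\mu_k)\ge F(\mu^*)>0$ for all $k$.

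**Step 5: the gradient flow.** In case (c), replace the ellipses by small Euclidean discs in the variable $w$. Then $-\nabla\varphi_{\mu^*}$ points strictly inward on each $\partial\Sigma_i$. By the uniform convergence in Step 4, so does $-\nabla\varphi_\mu$ for all $\mu\in\mathcal M_\eta$, if $\eta$ is small.

Take a smooth $\mu_0\in\mathcal M_\eta$ supported in the interiors of the $\Sigma_i$. At a first time when a trajectory from its support reached some $\partial\Sigma_i$, we would still have $\mu_t\in\mathcal M_\eta$. The velocity there would point strictly inward, which is impossible. Hence $\mu_t\in\mathcal M_\eta$ and $F(\mu_t)\ge F(\mu^*)>0$ for all $t$. ∎
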